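\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tikz}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\given}{\,|\,}

\title{The Strong LAP Argument \\ from a Single Odds Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Strong LAP Argument of
Mizrahi, Denil and de Freitas, which allows a clique parameter of a Markov
random field to be read from a marginal. Whatever the size of the clique, the
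proof computes one $2\times2$ odds ratio in two ways.
\end{abstract}

\section{Introduction}

A large Markov Random Field (MRF) can be fitted in parallel by giving each
processor a small set of variables and asking it to model their marginal
distribution. Summing out the other variables changes some of the parameters,
so the designer of such an algorithm has to know which parameters survive.

Mizrahi \emph{et~al.}~\cite{StrongLAP} gave a criterion, the \emph{Strong LAP
Condition}, which asks that some two nodes of the clique be joined by no path
through the discarded variables. Their main theorem, the \emph{Strong LAP
Argument}, says that the parameter of such a clique is the same in the marginal
as in the joint distribution. They prove it by working out the graph of the
interactions that marginalisation creates.

In this paper we show that these interactions never have to be described. Once
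the other retained variables are fixed, the condition makes the model a chain of
four blocks with the two distinguished nodes in the middle
(Figure~\ref{fig:chain}). Summing out the two ends rescales the rows and columns
of the table of the middle pair, and an odds ratio is unaffected by such
rescaling. This proves the full theorem, and a few more lines give its
conditional version.

\begin{figure}[h]
\centering
\begin{tikzpicture}
\node[draw,rounded corners,minimum size=9mm,fill=blue!10] (S) at (0,0) {$S$};
\node[draw,circle,minimum size=8mm,fill=green!30] (i) at (2,0) {$i$};
\node[draw,circle,minimum size=8mm,fill=green!30] (j) at (4,0) {$j$};
\node[draw,rounded corners,minimum size=9mm,fill=blue!10] (T) at (6,0) {$T$};
\draw (S)--(i);
\draw[red,thick] (i)--(j);
\draw (j)--(T);
\end{tikzpicture}
\caption{The Strong LAP Condition after fixing all retained variables except
$x_i$ and $x_j$. The discarded nodes form two blocks $S$ and $T$, either of
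which may be empty.}
\label{fig:chain}
\end{figure}

\section{Background}

Let $\G=(\V,\mathcal{E})$ be a finite undirected graph and let $\C$ be its
system of nonempty cliques, not necessarily maximal. Each variable $x_v$ ranges
over a finite or countable set with a distinguished value $0$. We consider the
\emph{Gibbs distribution}
\begin{align}
p(\vx_\V\given\vtheta)=\frac{1}{Z(\vtheta)}
\exp\Big(-\sum_{c\in\C}E(\vx_c\given\vtheta_c)\Big),
\label{eq:joint}
\end{align}
where the \emph{potentials} $E(\vx_c\given\vtheta_c)$ are arbitrary real-valued
functions and $Z(\vtheta)$ is finite.

\subsection{Centralised and consensus estimation}

The cost of evaluating $Z(\vtheta)$ usually rules out maximum likelihood.
Composite likelihood~\cite{Lindsay}, of which pseudo-likelihood~\cite{Besag} is
an early example, maximises a product of small marginal or conditional factors
instead. Liu and Ihler~\cite{LiuIhler} fit the factors separately and then merge
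the answers. Their theory takes as a hypothesis that the local estimate of a
clique parameter converges to its value in the joint model.

\subsection{Distributed estimation}

The LAP algorithm~\cite{LAP} estimates $\vtheta_q$, for a clique $q$, from a
domain $\A$ with $q\subseteq\A\subseteq\V$. It writes the marginal over $\A$ as
an \emph{auxiliary MRF} with its own parameters $\valpha$,
\begin{align}
p(\vx_\A\given\valpha)
=\frac{1}{Z(\valpha)}\exp\Big(-\sum_{c\subseteq\A}E(\vx_c\given\valpha_c)\Big)
=\sum_{\vx_{\V\setminus\A}}p(\vx_\V\given\vtheta),
\label{eq:aux}
\end{align}
and reports an estimate of $\valpha_q$. In both models we assign the zero
potential to any set that is not in the clique system, so nothing is assumed
about the graph of the auxiliary MRF. Two conventions make the parameters of the
two models comparable.

\begin{definition}
A potential on $c$ is \emph{normalised with respect to zero} if it vanishes at
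every $\vx_c$ that has a zero coordinate. The parameter of $q$ is
\emph{identifiable} if both models use the same parametric family for the
potential on $q$, and distinct parameters give distinct functions.
\end{definition}

\section{Contributions of this paper}

The strength of the proof of Mizrahi \emph{et~al.}~\cite{StrongLAP} is that it
describes the graph of the marginal. To do so it introduces an induced MRF,
gives it a graph through the Hammersley--Clifford theorem, and finds the edges
of that graph by induction over the eliminated nodes. It then matches terms
using the existence and uniqueness of normalised
representations~\cite{Griffeath}.

The theorem can also be extracted from earlier work of Castillo
\emph{et~al.}~\cite{Castillo}, who compute the whole normalised potential of a
marginal. As in the theory of collapsibility~\cite{Asmussen,Frydenberg}, each
connected component of the discarded nodes contributes a function of its
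boundary. Each such function must then be expanded into normalised potentials,
which is a M\"obius inversion. Massam and Wang~\cite[Lemmas 1 and 2]{MassamWang}
treat cliques with a node that has no discarded neighbour, by M\"obius inversion
followed by cancellation in an alternating sum of $2^{|q|}$ logarithms.
Evans~\cite[Theorem 3.1]{Evans} has a related result for a different
normalisation.

Our proof removes the step these approaches share, namely finding the
interactions that the discarded variables produce. It has no induced graph, no
node-by-node elimination and no M\"obius inversion, and it uses neither the
Hammersley--Clifford theorem nor the existence of normalised representations. It
consists of one factorisation, one ratio of four numbers and the choice of a
minimal set, and it relies on no cited result.

The devices themselves are classical. That an odds ratio survives
marginalisation under a conditional independence follows from
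Whittemore~\cite{Whittemore}. The closest statement to the invariance in our
proof is the two-block case of Didelez
\emph{et~al.}~\cite[Corollary 3]{Didelez}, who apply that result repeatedly.
Isolating a potential by setting the other variables to zero is the device of
Besag~\cite{Besag}, and is the usual way to see that normalised potentials are
unique. Our contribution is the observation that the Strong LAP Condition
supplies the two blocks, and that the odds ratio of one pair then settles
cliques of every size.

\section{Strong LAP argument}

We first recall the hypothesis from~\cite{StrongLAP}.

\begin{definition}[Relative Path Connectivity]
Nodes $i,j\in\A$ are \emph{path connected with respect to $\V\setminus\A$} if
there is a sequence $i,s_1,\ldots,s_n,j$ with $n\geq1$, in which consecutive
nodes are adjacent in $\G$ and $s_1,\ldots,s_n\notin\A$. If there is no such
sequence they are \emph{path disconnected}.
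\end{definition}

\begin{definition}[Strong LAP Condition]
A domain $\A\supseteq q$ satisfies the \emph{Strong LAP Condition} for the
clique $q$ if some $i,j\in q$ are path disconnected with respect to
$\V\setminus\A$.
\end{definition}

We allow $i=j$, in which case the condition says that all neighbours of $i$ lie
in $\A$. The proof covers this case as written, so unary cliques are included.
The following is Theorem~9 of~\cite{StrongLAP}.

\begin{theorem}[Strong LAP Argument]
\label{thm:main}
Let $q$ be a clique of $\G$ and let $\A$ satisfy the Strong LAP Condition for
$q$. If the potentials in Equations~\ref{eq:joint} and~\ref{eq:aux} are
normalised with respect to zero, then
$E(\vx_q\given\vtheta_q)=E(\vx_q\given\valpha_q)$ for all $\vx_q$. Hence
$\vtheta_q=\valpha_q$ when the parameter of $q$ is identifiable.
\end{theorem}

\begin{proof}
Let $i,j\in q$ be path disconnected. Let $S$ be the set of nodes outside $\A$
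that can be reached from $i$ without re-entering $\A$, and let $T$ be the rest
of $\V\setminus\A$. By construction no edge joins $T$ to $S\cup\{i\}$, and by
hypothesis no edge joins $S$ to $j$. So each clique either lies in $\A$, or
meets $S$ and avoids $T\cup\{j\}$, or meets $T$ and avoids $S\cup\{i\}$.
Equation~\ref{eq:aux} therefore reads
\begin{align}
\frac{\prod_{c\subseteq\A}e^{-E(\vx_c\given\valpha_c)}}{Z(\valpha)}
=\frac{\prod_{c\subseteq\A}e^{-E(\vx_c\given\vtheta_c)}}{Z(\vtheta)}
\underbrace{\Big(\sum_{\vx_S}\prod_{c\cap S\neq\emptyset}
e^{-E(\vx_c\given\vtheta_c)}\Big)}_{\text{free of }x_j}
\underbrace{\Big(\sum_{\vx_T}\prod_{c\cap T\neq\emptyset}
e^{-E(\vx_c\given\vtheta_c)}\Big)}_{\text{free of }x_i}.
\label{eq:split}
\end{align}
Both sums are positive, and they are finite because the left side is.

Apply to both sides the \emph{odds ratio}
\begin{align*}
R[h]=\frac{h\cdot h|_{x_i=x_j=0}}{h|_{x_i=0}\cdot h|_{x_j=0}},
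\end{align*}
which respects products. A factor free of $x_i$ or of $x_j$ has odds ratio $1$.
The only other factors are the $e^{-E(\vx_c\given\cdot)}$ with $i,j\in c$. Each
of these is its own odds ratio, since its three restrictions equal $1$ by
normalisation. Taking logarithms,
\begin{align}
\sum_{c\,:\,\{i,j\}\subseteq c\subseteq\A}
\big(E(\vx_c\given\valpha_c)-E(\vx_c\given\vtheta_c)\big)=0
\qquad\text{for all }\vx_\A.
\label{eq:sum}
\end{align}

Suppose some summand is not identically zero. Choose one whose index $b$ is
minimal under inclusion, and set $\vx_{\A\setminus b}=\mathbf{0}$. The summands
with $c\not\subseteq b$ vanish by normalisation, and those with $c\subsetneq b$
vanish by minimality. Equation~\ref{eq:sum} then says that the summand for $b$
is zero at every $\vx_b$, a contradiction. So every summand is zero, including
the one for $q$.
\end{proof}

\begin{remark}
The same proof applies to continuous variables, with integrals in place of the
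sums over $\vx_S$ and $\vx_T$, provided Equation~\ref{eq:aux} holds at every
point. Tonelli's theorem then gives Equation~\ref{eq:split}.
\end{remark}

\subsection{Sharpness and the choice of decomposition}

Smaller domains are cheaper to fit, so one may ask whether the condition can be
weakened. For pairwise cliques the same odds ratio shows that it cannot.

\begin{proposition}
Let $q=\{i,j\}\subseteq\A$ be an edge whose ends are path connected with respect
to $\V\setminus\A$. Then there is a binary MRF on $\G$ whose joint distribution
and marginal over $\A$ have different normalised potentials for $q$.
\end{proposition}

\begin{proof}
Take a shortest connecting sequence $i,s_1,\ldots,s_n,j$, so that its nodes are
distinct. Give each of its edges $\{u,v\}$ the potential $-x_ux_v\log2$, and
give every other clique, including $q$, the zero potential. The marginal over
$\A$ is proportional to the $(x_i,x_j)$ entry of $M^{n+1}$, where
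$M=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Since
$\det M^{n+1}\neq0$, its odds ratio at $x_i=x_j=1$ differs from $1$. At
$\vx_{\A\setminus q}=\mathbf{0}$ this odds ratio equals
$e^{-E(\vx_q\given\valpha_q)}$, so the marginal potential for $q$ is not zero.
\end{proof}

\section{Conditional LAP}

On dense graphs Mizrahi \emph{et~al.}~\cite{StrongLAP} fit the conditional
distribution of a single node $k\in q$ in place of the marginal. The auxiliary
parameters are now defined by
\begin{align}
p(x_k\given\vx_{\A\setminus\{k\}},\vtheta)
=\frac{1}{Z_k(\vx_{\A\setminus\{k\}},\valpha)}
\exp\Big(-\sum_{c\subseteq\A}E(\vx_c\given\valpha_c)\Big).
\label{eq:cond}
\end{align}
The calculation above also proves their Theorem~11. The node $k$ need not belong
to the path disconnected pair.

\begin{theorem}
\label{thm:cond}
Let $\A$ satisfy the Strong LAP Condition for $q$ and let $k\in q$. If the
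potentials in Equations~\ref{eq:joint} and~\ref{eq:cond} are normalised with
respect to zero, then $E(\vx_q\given\vtheta_q)=E(\vx_q\given\valpha_q)$ for all
$\vx_q$.
\end{theorem}

\begin{proof}
Multiplying Equation~\ref{eq:cond} by $p(\vx_{\A\setminus\{k\}}\given\vtheta)$
shows that Equation~\ref{eq:split} holds with $1/Z(\valpha)$ replaced by a
positive function $w$ that is free of $x_k$. The right side of
Equation~\ref{eq:sum} then becomes $\log R[w]$, which is also free of $x_k$.
Subtract from this identity its restriction to $x_k=0$. By normalisation, what
remains is Equation~\ref{eq:sum} with the sum restricted to the sets $c$ that
contain $k$. The last paragraph of the proof of Theorem~\ref{thm:main} shows
that each of these summands is zero, and the summand for $q$ is among them.
\end{proof}

\subsection{Connection to distributed pseudo-likelihood and consensus}

A domain that contains a node $k$ and all of its neighbours satisfies the Strong
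LAP Condition for every clique containing $k$, as we see by taking $i=j=k$. This
covers both the 1-neighbourhoods of the original LAP algorithm~\cite{LAP} and
the factors of pseudo-likelihood.

Under identifiability, Theorems~\ref{thm:main} and~\ref{thm:cond} give
$\valpha_q=\vtheta_q$, so a local estimator that is consistent for $\valpha_q$
is consistent for $\vtheta_q$. As Mizrahi \emph{et~al.}~\cite{StrongLAP} point
out, this is the hypothesis that Liu and Ihler~\cite{LiuIhler} require of each
estimate entering a consensus.

\section{Conclusion}

We proved the Strong LAP Argument for arbitrary cliques, domains and potentials
directly from the definition of a Gibbs distribution. The discarded variables
contribute two factors to the marginal, each missing one node of the path
disconnected pair, and one odds ratio removes both. The argument identifies what
the local estimators converge to. It does not address their statistical
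efficiency.

\end{document}
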